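# A Private Sketch with Asymptotically Optimal Error for High-Dimensional Hamming and Inner-Product Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

The private RACE sketch of Coleman and Shrivastava releases a sum of hashing kernels over $N$ records with pure $\epsilon$-differential privacy. It answers each fixed query with mean squared error $O(N/\epsilon)$. We ask how far the constant can be lowered when $\epsilon\le1$, $\epsilon N\gg\log N$, and neighboring datasets differ by a replacement. We achieve $(1+o(1))N/(2\epsilon)$ for every hashing kernel, and $(1+o(1))N/(8\epsilon)$ for hash families with two buckets. No private release improves the second bound for the Hamming kernel in dimension $d\gg\epsilon N$.

For inner products on the unit ball, we determine the asymptotic error in every dimension $d\gg\log N$. We also show that the minimax squared error of private mean estimation in the unit ball is $(0.1619\ldots+o(1))\,d^2/(\epsilon N)^2$ when $\log N\ll d\ll\epsilon N$. This is about 24.7 times smaller than the error of the $K$-norm mechanism.

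The upper bounds come from making the Gaussian mechanism purely private by a tiny change in total variation. Our mechanisms need the individual records, and only the dimension-free one is shown to be efficient.

## 1 Introduction

Many learning procedures use a dataset $\mathcal D$ only through a kernel sum $f_{\mathcal D}(q)=\sum_{x\in\mathcal D}k(x,q)$. A curator who publishes a private approximation to this function lets others evaluate it at no further cost in privacy.

Coleman and Shrivastava [1] gave a simple way to do this when $k$ is the collision probability of a locality-sensitive hash (LSH) family. They count the records in hash buckets and add Laplace noise to the counts. Their bound on the error at a fixed query is
$$16\sqrt{(N/\epsilon)\ln(1/\delta)}$$
with probability $1-\delta$, whatever the dimension.

Later work extends this rate to more kernels and reduces the running time. It does not identify the best constant. The constant matters because it multiplies the number of people whose data must be collected to reach a given accuracy. Finding it requires a mechanism that uses essentially all of the information that privacy allows.

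**Our Contribution:** We construct such mechanisms. Suppose that a sum of vectors from the unit ball of $\mathbb R^d$ is released with Gaussian noise of variance $\sigma^2$ per coordinate. A group of $j$ records can then transmit up to $\frac d2\ln(1+j^2/(d\sigma^2))$ nats, while pure privacy allows it only $\epsilon j$. We show that this is the only obstruction, up to lower-order terms, when $\min\{d,\epsilon N\}\gg\ln N$. The Gaussian mechanism is then close to an $\epsilon$-private one once $\sigma^2$ slightly exceeds
$$V=\sup_{0<j\le N}\frac{j^2}{d\,(e^{2\epsilon j/d}-1)}\ \le\ \frac N{2\epsilon}.\tag{1}$$

For $\epsilon\le1$, this gives three results.

- If $\delta\to0$ and $\ln(N/\delta)\ll\epsilon N$, the constant 16 can be replaced by $1+o(1)$ for every LSH kernel, and by $\frac12+o(1)$ for two-bucket families. The value $\frac12$ is optimal for the Hamming kernel when $d\gg\epsilon N$.
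- If $\min\{d,\epsilon N\}\gg\ln N$, the minimax mean squared error for inner-product sums is $(1+o(1))V$.
- If $\ln N\ll d\ll\epsilon N$, we obtain the exact constant for private mean estimation in the unit ball.

The lower bounds cover all private releases, including biased ones and those with nonlinear query procedures.

## 2 Background

A dataset has $N$ records, and $N$ is public. Limits are taken as $N\to\infty$. The parameters $\epsilon\in(0,1]$, $d$ and $\delta$ may depend on $N$, and $a\ll b$ means $a/b\to0$. We write $|\cdot|$ for the Euclidean norm and measure information in nats.

### 2.1 Differential Privacy

**Definition 1 (Differential Privacy [2]).** A mechanism $\mathcal A$ is $\epsilon$-private if $\Pr[\mathcal A(\mathcal D)\in E]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in E]$ for every event $E$, whenever $\mathcal D'$ is obtained from $\mathcal D$ by replacing one record.

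**Definition 2 (Risk).** A release consists of a private output $S$ and a measurable rule that computes $\hat f(q)$ from $(S,q)$. Its risk is $\sup_{\mathcal D,q}\mathbb E(\hat f(q)-f_{\mathcal D}(q))^2$.

Hash functions and any coins used by the query procedure count as part of $S$.

### 2.2 Related Work

Wagner, Naamad and Mishra [3] extend the guarantee of [1] to kernels with random Fourier features. Faster algorithms and further kernels appear in [4–7]. Nikolov [8] and Fitzsimons [9] obtain square-root rates for general linear queries. These works give bounds up to constant or logarithmic factors.

The standard pure mechanism for vector sums is the $K$-norm mechanism of Hardt and Talwar [10], who also introduced packing lower bounds. Gaussian noise has been used for function release under approximate privacy [11]. General conversions from approximate to pure privacy have a cost that grows with the dimension [12]. Exactly optimal unbiased mean estimators are known in the local model [13]. We know of no earlier determination of the constants in Table 1.

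| Kernel | Method | Leading term of the risk |
|---|---|---|
| Hamming, $d\gg\epsilon N$ | RACE [1] | $2\sqrt2\,N/\epsilon$ |
| | RACE rows with $\ell_\infty$ $K$-norm noise [10] | $N/(\sqrt3\,\epsilon)$ |
| | **This work (optimal)** | $N/(8\epsilon)$ |
| Inner product, $d\gg\epsilon N$ | Random projection with $\ell_2$ $K$-norm noise, cf. [8] | $4N/\epsilon$ |
| | **This work (optimal)** | $N/(2\epsilon)$ |
| Inner product, $\ln N\ll d\ll\epsilon N$ | $\ell_2$ $K$-norm noise [10] | $4d/\epsilon^2$ |
| | **This work (optimal)** | $0.1619\ldots d/\epsilon^2$ |

*Table 1: Comparison for $\epsilon N\gg\ln N$. The baselines are our own variance calculations for the unbiased linear estimators, with $N$ identical records and an orthogonal query. The first three are the minima over $R$ of $\frac{N^2}{4R}+\frac{8R}{\epsilon^2}$, $\frac{N^2}{4R}+\frac R{3\epsilon^2}$ and $\frac{N^2}R+\frac{4R}{\epsilon^2}$.*

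Our mechanisms are instances of the exponential mechanism [14]. They build on the idea of extending a mechanism from well-behaved inputs by Lipschitz extension [15, 16]. Scores that optimize over one-dimensional projections were used for private mean estimation in [17]. What is new here is an extension that costs only lower-order terms.

The closest work to our lower bounds is that of Hadar, Liu, Polyanskiy and Shayevitz [18], who found the exact constant for estimating a correlation with limited communication. We borrow their device of shifting the correlation with shared randomness. Theorem 4(a) is essentially their bound combined with group privacy.

### 2.3 Locality-Sensitive Hashing

**LSH Kernels:** An LSH kernel has the form $k(x,q)=\Pr[l(x)=l(q)]$ for a random hash function $l$. Signed random projections have two buckets. So does sampling one coordinate of $x\in\{\pm1\}^d$, which gives the Hamming kernel $k(x,q)=\frac12+\frac{\langle x,q\rangle}{2d}$.

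**Definition 3 (Scale).** A kernel has *features of scale $\lambda>0$* if
$$k(x,q)=k_0+\lambda\,\mathbb E\langle\varphi(x),\varphi(q)\rangle$$
for a constant $k_0$ and a random map $\varphi$ into a finite-dimensional Euclidean unit ball.

An LSH kernel with $W\ge2$ buckets has scale $1-1/W$. To see this, take $k_0=1/W$ and $\varphi(x)=(e_{l(x)}-\mathbf 1/W)/\sqrt{1-1/W}$. Every LSH kernel has features of scale 1, obtained by giving each bucket an independent random sign.

### 2.4 RACE Sketch

RACE [1] draws $R$ hash functions and keeps one row of bucket counts for each. Its query algorithm averages the $R$ counters to which $q$ hashes. The noise scale $R/\epsilon$ in [1] protects the insertion or deletion of a record, and it must be doubled to protect a replacement. Ignoring rounding, the risk is then at most $N^2/(4R)+8R/\epsilon^2$. Equality holds for $N$ copies of a point with $k(x,q)=1/2$.

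## 3 Private Sketches with Nearly Gaussian Noise

Let $v_1,\dots,v_N$ lie in the unit ball of $\mathbb R^n$, and put $\mu=\sum_iv_i$. The Gaussian density centered at $\mu$ can be written using a Legendre transform, since
$$\tfrac12|y-\mu|^2=\sup_z\Big[\langle z,y\rangle-\tfrac12|z|^2-\sum_i\langle z,v_i\rangle\Big].$$
Pure privacy fails because the term $\langle z,v_i\rangle$ is unbounded. We replace it by a bounded term.

Fix $\sigma>0$ and $0<\xi\le1/10$. Put $b=\sqrt{2\ln(N/\xi)}$ and $t=b\sigma$, and define
$$\chi(s)=\begin{cases}-t,&s\le-t,\\ s,&-t\le s\le t,\\ s-(s-t)^2/(2N),&t\le s\le t+N,\\ t+N/2,&s\ge t+N.\end{cases}$$
Let
$$H(z)=\tfrac12|z|^2+\sum_i\chi(\langle z,v_i\rangle),\qquad H^*(y)=\sup_z\,[\langle z,y\rangle-H(z)].$$
Finally, let $Q$ be the cube $[-L,L]^n$ with $L=N+\sigma\sqrt{2\ln(n/\xi)}$.

**Algorithm 1: Private sketch**

1. Draw independent feature maps $\varphi_1,\dots,\varphi_R$.
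2. Put $v(x)=R^{-1/2}(\varphi_1(x),\dots,\varphi_R(x))$ and $v_i=v(x_i)$.
3. Sample $y\in Q$ with density proportional to $\exp(-H^*(y)/\sigma^2)$.
4. Release $y$ and the feature maps.

**Algorithm 2: Query**

1. Clip $\langle y,v(q)\rangle$ to $[-N,N]$ and call the result $\hat\theta$.
2. Return $\hat f(q)=k_0N+\lambda\hat\theta$.

For a hash family with $W$ buckets, $\mu$ is the RACE array after centering and scaling.

### 3.1 Privacy

Replacing a record changes $H$, and hence $H^*$, by at most $2t+N/2$. The usual analysis of the exponential mechanism would double this to account for the normalizing constant. We use Gaussian isoperimetry to show that the normalizing constant is almost independent of the data. All proofs are in the Appendix.

**Theorem 1.** *In every dimension $n$, the vector $y$ in Algorithm 1 is private with parameter*
$$\frac N{2\sigma^2}+\frac{2b}\sigma+6\xi.$$
*For all $v_1,\dots,v_N$, its law is within total variation distance $5\xi$ of $\mathcal N(\mu,\sigma^2I_n)$.*

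A second construction takes advantage of a smaller dimension.

**Theorem 2.** *For vectors in the unit ball of $\mathbb R^n$, there is a mechanism that is private with parameter*
$$\kappa+\frac{4b}\sigma+6\xi,\qquad\text{where}\quad\kappa=\max_{1\le j\le N}\frac n{2j}\ln\Big(1+\frac{j^2}{n\sigma^2}\Big).$$
*For all $v_1,\dots,v_N$, its law is within total variation distance $5\xi$ of $\mathcal N(\mu,\sigma^2I_n)$.*

### 3.2 Utility

The error is essentially the sum of a feature-sampling error and Gaussian noise.

**Theorem 3.** *Let $k$ have features of scale $\lambda$, and put $\nu=\sigma^2+N^2/R$. Algorithms 1 and 2 have risk at most $\lambda^2(\nu+24N^2\xi)$. For every $\mathcal D$, $q$ and $\delta\in(0,1)$,*
$$\Pr\Big[|\hat f(q)-f_{\mathcal D}(q)|>\lambda\sqrt{2\nu\ln(4/\delta)}\Big]\le\delta/2+6\xi.$$

In RACE, the privacy error grows with the number of rows. Here $\sigma$ does not depend on $R$, so the sampling error can be made negligible.

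**Corollary 1.** *Suppose that $\ln(N/\delta)\ll\epsilon N\ll R$. Put*
$$\xi=\frac\delta{12N^3},\qquad\epsilon'=\epsilon-8\xi,\qquad\sigma=\sqrt{\frac N{2\epsilon'}}+\frac{2b}{\epsilon'}.$$
*Then the release is $\epsilon$-private and has risk at most $(1+o(1))\lambda^2N/(2\epsilon)$. At each fixed query, with probability at least $1-\delta$,*
$$|\hat f(q)-f_{\mathcal D}(q)|\le(1+o(1))\,\lambda\sqrt{(N/\epsilon)\ln(4/\delta)}.$$

### 3.3 Lower Bounds

The Hamming kernel has scale $1/2$, and both parts of Corollary 1 are sharp for it.

**Theorem 4.** *Suppose that $1\ll\epsilon N\ll d$. Consider any $\epsilon$-private release for the Hamming kernel on $\{\pm1\}^d$.*

*(a) Its risk is at least $(1-o(1))N/(8\epsilon)$.*

*(b) Suppose also that $1\ll\ln(1/\delta)\ll\epsilon N$. If its error is at most $E$ with probability $1-\delta$ for every fixed $\mathcal D$ and $q$, then $E\ge(\frac12-o(1))\sqrt{(N/\epsilon)\ln(1/\delta)}$.*

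For inner products we can also follow the dependence on $d$. Let $s_*=0.7968\ldots$ be the positive solution of $s=1-e^{-2s}$. The function $s^2/(e^{2s}-1)$ increases up to $s_*$ and decreases afterwards. Its maximum is
$$c_*=s_*(1-s_*)=0.1619\ldots$$
The supremum in (1) is therefore attained at $j_*=\min\{N,s_*d/\epsilon\}$, and
$$V=\begin{cases}c_*\,d/\epsilon^2,&s_*d\le\epsilon N,\\[2pt] \dfrac{N^2}{d\,(e^{2\epsilon N/d}-1)},&s_*d\ge\epsilon N.\end{cases}$$

**Theorem 5.** *Let $k(x,q)=\langle x,q\rangle$ on the unit ball of $\mathbb R^d$, and put $m=\min\{d,\epsilon N\}$. If $m\gg\ln N$, the least risk of an $\epsilon$-private release is $(1+o(1))V$. The lower bound needs only $m\to\infty$.*

## 4 Applications

**Kernel Density Estimation:** Corollary 1 applies to every LSH kernel. It also applies with $\lambda=1$ to every continuous, shift-invariant, positive definite kernel with $k(x,x)=1$, including the Gaussian and Laplacian kernels. For these, use the random Fourier features $\varphi(x)=(\cos\langle\zeta,x\rangle,\sin\langle\zeta,x\rangle)$, with $\zeta$ drawn from the spectral measure [19].

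**Mean Estimation:** Theorem 2 also gives the optimal estimator for a vector mean.

**Corollary 2.** *Suppose that $\ln N\ll d\ll\epsilon N$. For records in the unit ball of $\mathbb R^d$,*
$$\inf_{\mathcal A\ \epsilon\text{-private}}\ \sup_{\mathcal D}\ \mathbb E\Big|\mathcal A(\mathcal D)-\frac1N\sum_ix_i\Big|^2=(c_*+o(1))\frac{d^2}{\epsilon^2N^2}.$$

The $K$-norm mechanism has error $4d(d+1)/(\epsilon N)^2$ for this problem. Its noise hides every shift of length 2 at every dataset. Our noise depends on the records, and it is almost always nearly orthogonal to all of them. This is possible because $\ln N\ll d$.

## 5 Discussion

**Computation:** The function $H$ is convex. Indeed, $\chi(s)+s^2/(2N)$ is convex, and $|z|^2-\frac1N\sum_i\langle z,v_i\rangle^2$ is a nonnegative quadratic form. Each value of $H^*$ is therefore the optimum of a convex program. The maximizer $z$ satisfies $|z-y|\le N$, so the convex function $H^*$ is $(L\sqrt n+N)$-Lipschitz on $Q$.

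Mangoubi and Vishnoi [20] sample from a density proportional to $e^{-F}$, with $F$ convex and Lipschitz on a polytope, to within a pointwise factor $e^{\pm\xi}$. For a cube, their expected number of evaluations of $F$ is polynomial in the dimension, the diameter, the Lipschitz constant and $\ln(1/\xi)$. In exact arithmetic, Algorithm 1 thus reduces to polynomially many convex programs. The sampler adds $2\xi$ to the privacy parameter and $\xi$ to the total variation distance. Theorem 3 and Corollary 1 leave room for both.

Unlike RACE, Algorithm 1 stores all the hashed records until the release is made. The density in Theorem 2 is defined by a search over subsets, and we do not know an efficient sampler for it.

**Privacy and Utility:** The lower-order terms in Theorem 1 are modest. For $N=10^6$, $\epsilon=1$ and $\xi=10^{-18}$, the formula for $\sigma$ in Corollary 1 gives $\sigma^2\approx0.53N$. The relative correction in the upper bound of Theorem 5 is $O(\sqrt{\ln N/m})$ with a large constant, so that result needs a large dimension to be useful.

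Some constants remain undetermined. For the class of LSH kernels with arbitrarily many buckets, we place the worst-case risk between $N/(8\epsilon)$ and $N/(2\epsilon)$. A particular two-bucket kernel, such as that of signed random projections, may be easier than the Hamming kernel.

## 6 Conclusion

In the regimes studied here, the information limit imposed by group privacy can be attained with almost Gaussian noise. This gives the optimal leading constants for Hamming sums, inner-product sums and Euclidean means. For the high-dimensional Hamming kernel under replacement, the risk of RACE can be reduced by a factor of $16\sqrt2+o(1)$ and no more.

## Broader Impact

Smaller constants let a curator reach the same accuracy with fewer records or a stronger privacy guarantee. The rare non-Gaussian outputs of our mechanisms are essential to that guarantee. An implementation that simply adds Gaussian noise does not have pure privacy.

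## Appendix

### Privacy

Let $g_s$ denote the density of $\mathcal N(0,s^2I_n)$, and put
$$C_s=\{z:|\langle z,v_i\rangle|\le bs\text{ for all }i\}.$$
By a union bound, $C_s$ has $g_s$-probability at least $1-Ne^{-b^2/2}=1-\xi$.

**Proof Sketch:** Each mechanism has an unnormalized density that changes little between neighbors. We show that it dominates the Gaussian density on a typical set and has total mass barely above 1. Lemma 1 gives the bound on the mass, and Lemma 2 handles the normalization.

**Lemma 1.** *For every $s>0$,*
$$\int g_s(z)\exp\Big(\frac{\operatorname{dist}(z,C_s)^2}{2s^2}\Big)dz\le1+\xi.$$

*Proof.* By scaling, assume $s=1$. Let $G$ be a standard normal variable with density $p$. Choose $a$ with $\Pr[G>a]=\xi$. Since $\xi\le1/10$, we have $a>1$.

Gaussian isoperimetry [21] says that if a closed set has Gaussian measure at least $\Pr[G\le a]$, then its $r$-neighborhood has measure at least $\Pr[G\le a+r]$. Hence $\operatorname{dist}(z,C_1)$ is stochastically dominated by $(G-a)_+$. The integral is therefore at most
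$$1-\xi+\int_0^\infty e^{r^2/2}p(a+r)\,dr=1-\xi+\frac{p(a)}a.$$
The Mills ratio bound $\xi\ge ap(a)/(1+a^2)$ gives $p(a)/a\le2\xi$. ∎

**Lemma 2.** *Suppose that nonnegative measurable functions $h_{\mathcal D}$ satisfy:*

*(i) $h_{\mathcal D}\le e^{\epsilon_0}h_{\mathcal D'}$ for all neighbors;*

*(ii) $\int h_{\mathcal D}\le1+3\xi$;*

*(iii) $h_{\mathcal D}(\mu+z)\ge g_\sigma(z)$ on a set of $z$ of $g_\sigma$-probability at least $1-2\xi$.*

*Then the mechanism with density $h_{\mathcal D}/\int h_{\mathcal D}$ is $(\epsilon_0+6\xi)$-private. Its law is within total variation distance $5\xi$ of $\mathcal N(\mu,\sigma^2I_n)$.*

*Proof.* Every normalizing constant lies in $[1-2\xi,1+3\xi]$, and $\ln\frac{1+3\xi}{1-2\xi}\le6\xi$. This gives privacy. The pointwise minimum of the normalized density and the Gaussian density has integral at least $\frac{1-2\xi}{1+3\xi}\ge1-5\xi$. ∎

**Proof of Theorem 1.** Fix the feature maps, which are independent of the data. We apply Lemma 2 to
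$$h_{\mathcal D}(y)=(2\pi\sigma^2)^{-n/2}\,e^{-H^*(y)/\sigma^2}\,\mathbf 1_Q(y).$$

(i) The range of $\chi$ has length $2t+N/2$. Replacing a record changes $H$ by at most this amount at every point, so the same is true of $H^*$. We may take $\epsilon_0=N/(2\sigma^2)+2b/\sigma$.

(ii) For $z'\in C_\sigma$ we have $H(z')=\frac12|z'|^2+\langle z',\mu\rangle$. Restricting the supremum to $C_\sigma$ gives
$$H^*(\mu+z)\ge\sup_{z'\in C_\sigma}\big[\langle z',z\rangle-\tfrac12|z'|^2\big]=\tfrac12|z|^2-\tfrac12\operatorname{dist}(z,C_\sigma)^2.$$
Lemma 1 now gives $\int h_{\mathcal D}\le1+\xi$.

(iii) Fix $z\in C_\sigma$. For every real $s$ we have $\chi(s)\ge s-(s-t)_+^2/(2N)$. For every $z'$ and $i$ we have $(\langle z',v_i\rangle-t)_+\le|z'-z|$. Summing over the $N$ records gives
$$H(z')\ge\tfrac12|z'|^2+\langle z',\mu\rangle-\tfrac12|z'-z|^2=\langle z',\mu+z\rangle-\tfrac12|z|^2.$$
Thus $H^*(\mu+z)\le\frac12|z|^2$. Condition (iii) holds whenever $z\in C_\sigma$ and $\mu+z\in Q$. Each of these events fails with probability at most $\xi$. ∎

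**Proof of Theorem 2.** Put $\sigma_j^2=\sigma^2+j^2/n$, $\epsilon_1=b/\sigma$ and $\epsilon_2=\kappa+3b/\sigma$. Define
$$\Psi=g_\sigma+\frac\xi N\sum_{j=1}^Ng_{\sigma_j}.$$
For $B\subseteq[N]$, write $\mu_B=\sum_{i\in B}v_i$. Let
$$U_{\mathcal D}(A,y)=\max_{B\subseteq A}e^{-\epsilon_1|A\setminus B|}\,\Psi(y-\mu_B),\qquad h_{\mathcal D}(y)=\min_{A\subseteq[N]}e^{\epsilon_2(N-|A|)}\,U_{\mathcal D}(A,y).$$
We check the conditions of Lemma 2 with $\epsilon_0=\epsilon_1+\epsilon_2$.

(i) Let $\mathcal D$ and $\mathcal D'$ differ in record $i$, and let $A$ attain the minimum for $h_{\mathcal D'}(y)$. If $i\notin A$, the same set shows that $h_{\mathcal D}(y)\le h_{\mathcal D'}(y)$. If $i\in A$, then
$$U_{\mathcal D}(A\setminus\{i\},y)=U_{\mathcal D'}(A\setminus\{i\},y)\le e^{\epsilon_1}U_{\mathcal D'}(A,y).$$
Using $A\setminus\{i\}$ for $\mathcal D$ gives $h_{\mathcal D}(y)\le e^{\epsilon_1+\epsilon_2}h_{\mathcal D'}(y)$.

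(ii) Taking $A=[N]$ shows that $h_{\mathcal D}(\mu+z)\le\max e^{-\epsilon_1j}\Psi(z+r)$, where the maximum is over all $j\ge0$ and all sums $r$ of $j$ records. Let $s\ge\sigma$, and let $z'$ be the point of $C_s$ nearest to $z$. Then
$$-\langle z,r\rangle-\tfrac12|r|^2\le jbs+|z-z'|\,|r|-\tfrac12|r|^2\le jbs+\tfrac12|z-z'|^2.$$
Since $b/s\le\epsilon_1$, it follows that
$$e^{-\epsilon_1j}g_s(z+r)\le g_s(z)\exp\Big(\frac{\operatorname{dist}(z,C_s)^2}{2s^2}\Big).$$
The right side does not depend on $j$ or $r$. Applying Lemma 1 to each component of $\Psi$ gives $\int h_{\mathcal D}\le(1+\xi)^2\le1+3\xi$.

(iii) A chi-square variable with $n$ degrees of freedom is below $n-2\sqrt{nx}$ with probability at most $e^{-x}$ [22]. So, with probability at least $1-2\xi$,
$$z\in C_\sigma\qquad\text{and}\qquad1-\frac{|z|^2}{n\sigma^2}\le b\sqrt{2/n}.$$
Fix such a $z$. By taking $B=A$, it suffices to show that
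$$\Psi(z+r)\ge e^{-\epsilon_2j}g_\sigma(z)\tag{2}$$
for every sum $r$ of $j$ records. Note that $|z+r|^2\le|z|^2+2jb\sigma+j^2$.

If $j\le b\sigma$, then
$$\ln\frac{g_\sigma(z)}{g_\sigma(z+r)}\le\frac{jb}\sigma+\frac{j^2}{2\sigma^2}\le\frac{2jb}\sigma,$$
which gives (2).

If $j>b\sigma$, we use the component $g_{\sigma_j}$. We have
$$\ln\frac{g_\sigma(z)}{g_{\sigma_j}(z+r)}\le\frac n2\ln\frac{\sigma_j^2}{\sigma^2}+\frac{jb\sigma}{\sigma_j^2}+\frac{j^2}{2\sigma_j^2}\Big(1-\frac{|z|^2}{n\sigma^2}\Big).$$
The first term is at most $\kappa j$, and the second is at most $jb/\sigma$. The third is also at most $jb/\sigma$, because $\sigma_j^2\ge2\sigma j/\sqrt n$. The weight of this component is $\xi/N=e^{-b^2/2}\ge e^{-jb/\sigma}$. Together these bounds give (2). ∎

### Utility

**Proof of Theorem 3.** Write $f_{\mathcal D}(q)=k_0N+\lambda\theta$, where $|\theta|\le N$. First suppose that $y$ is exactly Gaussian given the feature maps.

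The quantity $\langle\mu,v(q)\rangle$ is an average of $R$ independent variables in $[-N,N]$ with mean $\theta$. Given the features, $\langle y-\mu,v(q)\rangle$ is a centered Gaussian of variance at most $\sigma^2$. By Hoeffding's lemma, $X=\langle y,v(q)\rangle-\theta$ satisfies $\mathbb Ee^{sX}\le e^{s^2\nu/2}$ for all $s$. Hence
$$\mathbb EX^2\le\nu,\qquad\Pr\big[|X|>\sqrt{2\nu\ln(4/\delta)}\big]\le\delta/2.$$

Clipping does not increase the error, and it ensures $|\hat\theta-\theta|\le2N$. Changing the law of $y$ by at most $6\xi$ in total variation therefore adds at most $24N^2\xi$ to the mean squared error of $\hat\theta$. It adds at most $6\xi$ to any probability. ∎

**Proof of Corollary 1.** The choice of $\sigma$ gives $\epsilon'\sigma^2\ge N/2+2b\sigma$, so privacy follows from Theorem 1. Since $b^2\ll\epsilon N$, $\xi\ll\epsilon$ and $R\gg\epsilon N$, we have $\nu=(1+o(1))N/(2\epsilon)$. Now apply Theorem 3. ∎

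**Proof of the upper bound in Theorem 5.** Write $V(\epsilon)$ for the quantity (1). Substituting $j'=(1-\eta)j$ in the supremum gives
$$V(\epsilon)\le V((1-\eta)\epsilon)\le(1-\eta)^{-2}V(\epsilon).$$
Taking $j=m/\epsilon$ and using $e^{2x}-1\le7x$ on $[0,1]$ gives $V(\epsilon)\ge m/(7\epsilon^2)$.

Apply Theorem 2 to the records themselves, with
$$n=d,\qquad\xi=N^{-3},\qquad\eta=31\sqrt{\ln N/m},\qquad\sigma^2=V((1-\eta)\epsilon).$$
By (1), $\kappa\le(1-\eta)\epsilon$. Since $b=\sqrt{8\ln N}$, we have $4b/\sigma\le30\epsilon\sqrt{\ln N/m}$. Also $6\xi\le\epsilon\sqrt{\ln N/m}$ for large $N$. So the mechanism is $\epsilon$-private.

Answer the query $q$ by clipping $\langle y,q\rangle$ to $[-N,N]$. The risk is at most $\sigma^2+20N^2\xi=(1+o(1))V$. ∎

### Lower Bounds

**Proof Sketch:** We place many copies of one random vector in the dataset. Correlating the answers with random queries gives an estimate of that vector. Accuracy at correlated queries prevents the estimate from being shrunk toward zero. An estimate with little shrinkage and little noise would carry more information than privacy allows.

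**Lemma 3.** *Let the dataset be a function of independent variables $u$ and $w$. Suppose that it always lies within $j$ replacements of a dataset determined by $u$. Then the output $S$ of an $\epsilon$-private mechanism satisfies $I(w;S,u)\le\epsilon j$.*

*Proof.* Given $u$, let $P_0$ be the output law on the reference dataset. By group privacy, the output law for each $w$ is at most $e^{\epsilon j}P_0$. Its divergence from $P_0$ is therefore at most $\epsilon j$. Mutual information is at most the average divergence from any reference law, so $I(w;S\mid u)\le\epsilon j$. Finally, $I(w;u)=0$. ∎

**Lemma 4.** *Let $w\sim\mathcal N(0,I_d)$, and let $Y$ be a square-integrable random vector with $I(w;Y)\le K$, where $K>0$. Put $a=\mathbb E\langle w,Y\rangle/d$. For every real $c$,*
$$\mathbb E|Y-cw|^2\ge\frac{a^2d}{e^{2K/d}-1}.$$

*Proof.* Assume $a\ne0$. The left side is smallest at $c=a$. Call its value there $B$, so that $\mathbb E|Y|^2=a^2d+B$. The best scalar multiple of $Y$ estimates $w$ with mean squared error $dB/(a^2d+B)$.

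Shannon's rate-distortion bound [23, Chapter 10] says that every $\hat w$ with $I(w;\hat w)\le K$ has $\mathbb E|\hat w-w|^2\ge de^{-2K/d}$. Comparing the two expressions gives the claim. ∎

For $x\sim\mathcal N(0,I_d)$, write $\bar x=\sqrt d\,x/|x|$. We will use
$$\mathbb E|\bar x-x|^2=\mathbb E(|x|-\sqrt d)^2\le\operatorname{Var}(|x|^2)/d=2.\tag{3}$$

**Proof of the lower bound in Theorem 5.** Let the risk be $M$. Put
$$j=\lfloor j_*\rfloor,\qquad\omega=\frac{dM}{j^2},\qquad\omega_0=\frac1{e^{2\epsilon j/d}-1}.$$
Since $j_*\ge s_*m\to\infty$, we have $j^2\omega_0/d=(1-o(1))V$. So it suffices to prove $\omega\ge(1-o(1))\omega_0$, and we may assume $\omega\le\omega_0$. Note that
$$\omega_0\ge\tfrac14,\qquad\frac\omega d\le\frac1{2\epsilon j}=O(1/m).$$

*The hard instance.* Draw $x\sim\mathcal N(0,I_d)$. The dataset has $j$ copies of $x/|x|$, and its other records are zero. Define
$$F(q)=\frac{\sqrt d}j\,|q|\,\hat f(q/|q|),\qquad X=F(q)-\langle\bar x,q\rangle.$$
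For each fixed $x$ and $q$, the risk bound gives $\mathbb EX^2\le\omega|q|^2$.

*Choosing the correlation.* Let $\beta(\tau)=\mathbb EX$ when $x$ and $q$ are standard Gaussian vectors with coordinatewise correlation $\tau$. Then $|\beta(\tau)|\le\sqrt{\omega d}$. The bound $|\mathbb E[X\mid x,q]|\le\sqrt\omega\,|q|$ allows differentiation of the Gaussian density under the integral, so $\beta$ is smooth on $(-1,1)$. Put $\tau_0=m^{-1/4}$. By the mean value theorem, some $\tau\in(0,\tau_0)$ satisfies
$$|\beta'(\tau)|\le2\sqrt{\omega d}/\tau_0=o(d).\tag{4}$$

Realize this correlation using independent standard Gaussian vectors $u,w,z$:
$$x=\sqrt\tau\,u+\sqrt{1-\tau}\,w,\qquad q=\sqrt\tau\,u+\sqrt{1-\tau}\,z.$$
If $w$ and $z$ instead had correlation $s$, then $x$ and $q$ would have correlation $\tau+(1-\tau)s$. The likelihood ratio of this law to the independent one has derivative $\langle w,z\rangle$ at $s=0$. Therefore
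$$\mathbb E[X\langle w,z\rangle]=(1-\tau)\beta'(\tau).\tag{5}$$

*Extracting an estimate.* Put $\Delta=\mathbb E[Xz\mid S,u,w]$. The vector $z$ is independent of $(S,u,w)$, and its coordinates are orthonormal. Bessel's inequality gives $\mathbb E|\Delta|^2\le\mathbb EX^2\le\omega d$. By (4) and (5), $\mathbb E\langle w,\Delta\rangle=o(d)$.

Now define
$$Y=\mathbb E[F(q)z\mid S,u]-\sqrt{\tau(1-\tau)}\,u.$$
Since $F(q)$ depends only on $(S,u,z)$, conditioning also on $w$ does not change this expectation. Substituting $F(q)=\langle\bar x,q\rangle+X$ gives
$$Y=(1-\tau)w+\Delta+\sqrt{1-\tau}\,(\bar x-x).$$
By (3), it follows that
$$\mathbb E\langle w,Y\rangle=(1+o(1))d,\qquad\mathbb E|Y-(1-\tau)w|^2\le(\sqrt{\omega d}+\sqrt2)^2.$$

The vector $Y$ is a function of $(S,u)$, so Lemma 3 gives $I(w;Y)\le\epsilon j$. Lemma 4 then gives $\sqrt\omega+\sqrt{2/d}\ge(1-o(1))\sqrt{\omega_0}$. Since $\omega_0\ge1/4$ and $d\to\infty$, the proof is complete. ∎

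**Proof of Corollary 2.** For the upper bound, take the vector $y$ from the upper bound in Theorem 5. Project it onto the ball of radius $N$ and divide by $N$. The mean squared error is at most $(d\sigma^2+20N^2\xi)/N^2$, and $\sigma^2=(c_*+o(1))d/\epsilon^2$.

For the lower bound, let $\hat\mu$ estimate the sum $\mu$ with mean squared error at most $M$. Put
$$j=\lfloor s_*d/\epsilon\rfloor,\qquad T=\lfloor N/j\rfloor,\qquad\omega=M/j^2.$$
Then $T\to\infty$. Define $\omega_0$ as before. It tends to a positive constant, and we may assume $\omega\le\omega_0$.

Draw independent standard Gaussian vectors $w_1,\dots,w_T$. The dataset has $j$ copies of each $w_i/|w_i|$, and its other records are zero. The vector $\Delta=\sqrt d\,(\hat\mu-\mu)/j$ satisfies $\mathbb E|\Delta|^2\le\omega d$. By Cauchy–Schwarz, $\mathbb E\langle\sum_iw_i,\Delta\rangle\ge-d\sqrt{T\omega}$. So some index $l$ has $\mathbb E\langle w_l,\Delta\rangle\ge-d\sqrt{\omega/T}$.

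Put
$$Y=\frac{\sqrt d}j\,\hat\mu-\sum_{i\ne l}\bar w_i=\bar w_l+\Delta.$$
Lemma 3 with $u=(w_i)_{i\ne l}$ gives $I(w_l;Y)\le\epsilon j$. By (3),
$$\mathbb E\langle w_l,Y\rangle\ge(1-o(1))d,\qquad\mathbb E|Y-w_l|^2\le(\sqrt{\omega d}+\sqrt2)^2.$$
Lemma 4 gives $\omega\ge(1-o(1))\omega_0$, which means $M\ge(c_*-o(1))d^2/\epsilon^2$. ∎

**Proof of Theorem 4.** Put $K=\epsilon N$. Let $x$ be uniform on $\{\pm1\}^d$, and let the dataset consist of $N$ copies of $x$.

*(a)* Let the risk be $M$, and assume $M\le N/(8\epsilon)$. Put
$$F(q)=\frac{2d}N\Big(\hat f(q)-\frac N2\Big),\qquad X=F(q)-\langle x,q\rangle,\qquad\omega=\frac{4dM}{N^2}.$$
Then $\mathbb EX^2\le\omega d$ for each fixed $x$ and $q$, and $\omega/d\le1/(2K)$.

Let $\beta(\tau)=\mathbb EX$ when $x$ and $q$ are uniform strings with coordinatewise correlation $\tau$. This is a polynomial in $\tau$. As in (4), some $\tau\in(0,K^{-1/4})$ has $|\beta'(\tau)|=o(d)$.

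To realize this correlation, put each coordinate in a set $J$ independently with probability $\tau$. Let $q$ agree with $x$ on $J$ and be independent and uniform elsewhere. Put $u=(J,x_J)$. Let $w$ and $z$ be $x$ and $q$ with the coordinates in $J$ set to zero.

Giving the coordinates outside $J$ correlation $s$ has likelihood ratio $\prod_{i\notin J}(1+sw_iz_i)$, so (5) holds again. Bessel's inequality shows that
$$Y=\mathbb E[F(q)z\mid S,u]=w+\Delta,\qquad\text{where }\Delta=\mathbb E[Xz\mid S,u,w]\text{ and }\mathbb E|\Delta|^2\le\omega d.$$
Moreover, $\mathbb E\langle w,Y\rangle=(1-\tau)(d+\beta'(\tau))=(1+o(1))d$.

The proof of Lemma 3 gives $I(w;S\mid u)\le K$. Given $u$, the coordinates of $w$ outside $J$ are independent uniform signs. Independence and Pinsker's inequality give
$$K\ge\sum_iI(w_i;S\mid u)\ge\tfrac12\,\mathbb E\big|\mathbb E[w\mid S,u]\big|^2.$$
Since $Y$ is a function of $(S,u)$, Cauchy–Schwarz now yields
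$$(1-o(1))d\le\sqrt{2K}\,(\sqrt d+\sqrt{\omega d}).$$
Dividing by $d$ gives $1-o(1)\le\sqrt{2K/d}+\sqrt{8\epsilon M/N}$. Since $K\ll d$, this proves (a).

*(b)* We use the following result of Mossel, O'Donnell, Regev, Steif and Sudakov [24]. Let $B,A\subseteq\{\pm1\}^d$ have measures $e^{-a^2/2}$ and $e^{-c^2/2}$, where $a,c\ge0$. If $x$ and $q$ are uniform strings with coordinatewise correlation $\rho\in[0,1)$, then
$$\Pr[x\in B,\ q\in A]\ge\exp\Big(-\frac{a^2+2\rho ac+c^2}{2(1-\rho^2)}\Big).$$
Dividing by the measure of $B$ gives
$$\Pr[q\in A\mid x\in B]\ge\exp\Big(-\frac{(\rho a+c)^2}{2(1-\rho^2)}\Big).\tag{6}$$
Replacing $A$ by $-A$ gives the same bound for correlation $-\rho$.

Put $\ell=\ln(1/\delta)$, and assume $E\le\frac12\sqrt{N\ell/\epsilon}$. Define
$$\eta=\sqrt{2\ell/d},\qquad\rho=2E/N+\eta.$$
Then $\rho=o(1)$.

By group privacy, the conditional law of $x$ given $S$ almost surely gives each point mass at most $e^K2^{-d}$. Put $p=\lceil K/\ln2\rceil$. The extreme points of the set of laws with masses at most $2^{p-d}$ are the uniform laws on sets of size $2^{d-p}$. The conditional law is therefore a mixture of these, and (6) applies to each of them with $a\le\sqrt{2K+2}$.

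For each $S$, one of the sets $\{q:\hat f(q)\le N/2\}$ and $\{q:\hat f(q)\ge N/2\}$ has measure at least $1/2$. So one of them has this property with probability at least $1/2$ over $S$. Suppose it is the first, and draw $q$ with correlation $\rho$ to $x$. The other case is the same with correlation $-\rho$. By (6),
$$\Pr[\hat f(q)\le N/2]\ge\frac12\exp\Big(-\frac{(\rho\sqrt{2K+2}+\sqrt{2\ln2})^2}{2(1-\rho^2)}\Big).$$

On the other hand, Hoeffding's inequality gives $\langle x,q\rangle/d>\rho-\eta$ except with probability $\delta$. On that event $f_{\mathcal D}(q)>N/2+E$. The accuracy guarantee therefore implies $\Pr[\hat f(q)\le N/2]\le2\delta$.

Comparing the two bounds and using $\ell\to\infty$ gives $\rho\ge(1-o(1))\sqrt{\ell/K}$. Since $K\ll d$, we have $\eta\ll\sqrt{\ell/K}$. Hence $E\ge(\frac12-o(1))\sqrt{N\ell/\epsilon}$. ∎
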